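\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Short Proof of the BayesGap Simple Regret Bound for t-Distributed Posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Epidemic simulations are expensive, so a mitigation strategy often has to be chosen after a small number of runs. Libin et al.\ treat this choice as a fixed budget best-arm identification problem and bound the simple regret of the BayesGap algorithm for Gaussian rewards of unknown variance. Their proof relies on a theorem of Hoffman et al., whose central inequality is established in six cases after two preparatory results. We give a self-contained proof with no case analysis, and with the same exploration coefficient and constants. It rests on one observation: a single short interval contains the means of both arms that BayesGap compares, and no mean lies above it. Finally, we make explicit the conventions that the original proof uses, and show that the bound is false without them.
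\end{abstract}

\section{Introduction}
When a new influenza strain emerges, vaccine is scarce and health authorities must decide who receives it. Individual-based models can compare the options, but each run is slow and its outcome is random. Libin et al.\ \cite{libin} therefore regard each strategy as an arm of a bandit and let a Bayesian algorithm distribute a fixed number of runs.

Their theorem (Theorem 1 in the supplement of \cite{libin}) concerns BayesGap \cite{hoffman} with t-distributed posteriors. It bounds the probability that the recommended arm is more than $\epsilon$ worse than the best one. The difficult part is to show that BayesGap does not waste pulls on arms whose means are already known well enough. For this, Libin et al.\ cite \cite{hoffman}, where the argument splits according to which of two candidate arms is pulled and which of them, if either, is optimal.

In this paper, we replace that argument by a few lines that need neither distinction (Lemma~\ref{lem:window}). With one integral (Lemma~\ref{lem:tail}) and a count of the pulls, this gives the theorem. The whole proof is in Section~\ref{sec:proof} and uses no result from the bandit literature.

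\section{Background}

\subsection{Gaussian bandits with unknown variance}
There are $K\ge2$ arms, a budget of $T>3K$ pulls and a tolerance $\epsilon>0$. Arm $k$ gives independent $\mathcal N(\mu_k,\sigma_k^2)$ rewards. The pairs $(\mu_k,\sigma_k^2)$ have independent Jeffreys priors with density $\sigma_k^{-3}$. The first $3K$ pulls are spent on three initial rewards per arm. Time $t$ counts the pulls made so far and ranges over $3K\le t\le T$.

At time $t$, arm $k$ has given $n_k(t)$ rewards, with average $\hat\mu_k(t)$ and sample variance $s_k^2(t)$ (i.e., the sum of squared deviations divided by $n_k(t)$). We assume that the initial sample variances are positive, as they are almost surely. The posterior standard deviation of $\mu_k$ is
\[
\hat\sigma_k(t)=\frac{s_k(t)}{\sqrt{n_k(t)-2}} .
\]

\subsection{BayesGap}
Given an exploration coefficient $\beta>0$, BayesGap computes
\[
U_k(t)=\hat\mu_k(t)+\beta\hat\sigma_k(t),\qquad
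L_k(t)=\hat\mu_k(t)-\beta\hat\sigma_k(t),\qquad
B_k(t)=\max_{l\ne k}U_l(t)-L_k(t).
\]
The arm $J(t)$ minimizes $B_k(t)$, and $j(t)$ maximizes $U_k(t)$ over $k\ne J(t)$. We write
\[
B(t)=B_{J(t)}(t)=U_{j(t)}(t)-L_{J(t)}(t).
\]
Of these two arms, the one with the larger width $U_k(t)-L_k(t)$ is pulled next. At the end, BayesGap recommends $J(t^*)$, where $t^*$ minimizes $B(t)$. Ties are broken by any fixed rule. The simple regret is $R_T=\max_k\mu_k-\mu_{J(t^*)}$.

\subsection{Hardness}
Following \cite{hoffman}, we put
\[
\Delta_k=\Big|\max_{l\ne k}\mu_l-\mu_k\Big|,\qquad
H_{k,\epsilon}=\max\big(\tfrac12(\Delta_k+\epsilon),\,\epsilon\big),\qquad
H_\epsilon=\sum_{k=1}^K H_{k,\epsilon}^{-2}.
\]
Libin et al.\ omit the absolute value. This can only decrease $H_{k,\epsilon}$, and our proof holds word for word with either definition.

\section{Related work}
BayesGap and its analysis descend from the UGapE algorithm of Gabillon et al.\ \cite{gabillon}. We keep their plan, which is to bound the width of the pulled arm from below and then look at the last pull of each arm. The inequalities of Lemma~\ref{lem:window} are also theirs. Hoffman et al.\ \cite[Appendix B]{hoffman} derive them for BayesGap through a lemma with two cases, a corollary, and a lemma with six cases. A recent adaptation to mode identification still uses two preliminary lemmas and five cases \cite[Appendix F.1]{mode}. Our contribution is the proof of Lemma~\ref{lem:window} by a single interval, which we have not seen elsewhere.

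Related analyses give other constants. For UGapE in game trees, Kaufmann and Koolen \cite{kk} obtain a bound that corresponds to $\frac12\max(\Delta_k,\epsilon)$ in place of $H_{k,\epsilon}$. R\'eda et al.\ \cite{reda} obtain $\max(\frac13(\Delta_k+\epsilon),\epsilon)$ for algorithms that choose $J(t)$ by its empirical mean. Neither bound gives the coefficient of \cite{libin}.

Lemma~\ref{lem:tail} is not new, and we prove it for completeness. The posterior is the one used by Honda and Takemura \cite{honda}. The tail estimate is the classical Mills ratio argument, which \cite{libin} applies to the t-distribution.

\section{Methods}

\subsection{Conventions}
\label{sec:conv}
The statement in \cite{libin} leaves three points open. We settle them as its proof requires.

Firstly, that proof computes probabilities from the posterior. Accordingly, $P$ denotes the joint law of the parameters and the later rewards, given the initial rewards. This is a proper distribution, and $\beta$ may be any function of the initial rewards.

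Secondly, $\sigma_G^2$ is only described as a variance representative of all arms. It enters the proof through the approximation $\sum_k s_k^2(t)H_{k,\epsilon}^{-2}\approx\sigma_G^2H_\epsilon$. We let $\sigma_G^2$ be any quantity for which this step is a valid inequality:
\begin{equation}
\label{eq:var}
\sum_{k=1}^K H_{k,\epsilon}^{-2}\,\max_t s_k^2(t)\le\sigma_G^2H_\epsilon .
\end{equation}
Any upper bound on the sample variances qualifies. As $H_\epsilon$ and the sample variances are random under $P$, the formula for $\beta$ is a condition on the run. We allow every $\beta$ up to the value prescribed in \cite{libin}. Section~\ref{sec:nec} shows that the bound becomes false if either of these two conventions is dropped.

Thirdly, the bound is a sum over $t$ of terms that depend on the random counts $n_k(t)$. We omit the initialization, during which these terms are not all defined, and take the expectation of the sum. Section~\ref{sec:counts} shows that the bound also holds without the expectation, for every possible sequence of counts.

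\subsection{BayesGap simple regret bound}
\label{sec:proof}
For $n\ge3$, the summand in the bound of \cite{libin} is
\[
\delta(n)=2\,\frac{\sqrt{n(n-2)}}{n-1}\,\frac{C(n)}{\beta}\Big(1+\frac{\beta^2}{n-2}\Big)^{-(n-1)/2},
\qquad
C(n)=\frac{\Gamma(\frac{n+1}2)}{\Gamma(\frac n2)\sqrt{\pi n}} .
\]

\begin{lemma}
\label{lem:tail}
Given the observations up to time $t$, the probability that $\mu_k\notin[L_k(t),U_k(t)]$ is at most $\delta(n_k(t))$.
\end{lemma}
\begin{proof}
Write $n=n_k(t)$, $s=s_k(t)$, $v=\sigma_k^2$ and $y=(\mu_k-\hat\mu_k(t))/s$. Each pull is determined by earlier observations, so the likelihood is the product of the Gaussian densities of the rewards. The posterior density of $(y,v)$ is thus proportional to $v^{-(n+3)/2}e^{-ns^2(1+y^2)/(2v)}$. Integrating out $v$ and normalizing gives $y$ the density $\sqrt n\,C(n)(1+y^2)^{-(n+1)/2}$. The event in question is $|y|>b$, where $b=\beta/\sqrt{n-2}$. Its probability is at most
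\[
2\sqrt n\,C(n)\int_b^\infty\frac yb\,(1+y^2)^{-(n+1)/2}\,dy
=\frac{2\sqrt n\,C(n)}{b(n-1)}(1+b^2)^{-(n-1)/2}=\delta(n).\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:window}
Suppose that $\mu_k\in[L_k(t),U_k(t)]$ for all $k$. Let $a$ be the arm selected at time $t$, and $w$ its width. Then $B(t)\le w$ and $\Delta_a\le2w-B(t)$. In particular, $B(t)>\epsilon$ implies $w>H_{a,\epsilon}$.
\end{lemma}
\begin{proof}
We drop $t$ from the notation. Both $J$ and $j$ have width at most $w$, and one of them, say $i$, has the largest upper bound of all arms. Hence $B\le B_i\le U_i-L_i\le w$.

As $B=U_j-L_J$, the interval
\[
W=[\,U_j-w,\;L_J+w\,]
\]
has length $2w-B$. The three differences $U_j-L_j$, $U_j-L_J$ and $U_J-L_J$ are all at most $w$. By the first two, neither $\mu_j$ nor $\mu_J$ lies below $W$. By the last two, $U_i\le L_J+w$, so no mean lies above $W$. Therefore $W$ contains $\mu_a$. It also contains $\max_{l\ne a}\mu_l$, which is at least the mean of the other arm in $\{J,j\}$. These two points are $\Delta_a$ apart, so $\Delta_a\le2w-B$.
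\end{proof}

\begin{theorem}
\label{thm:main}
Let $\mathcal E$ be the event that $\mu_k\in[L_k(t),U_k(t)]$ for all $k$ and $t$. On $\mathcal E$, we have $R_T\le\epsilon$ whenever
\begin{equation}
\label{eq:beta}
\beta\le\sqrt{\frac{T-3K}{4H_\epsilon\sigma_G^2}} .
\end{equation}
Moreover, with $m=\min_{k,t}n_k(t)$,
\begin{equation}
\label{eq:bound}
P(\mathcal E)\;\ge\;1-\mathbb E\sum_{k=1}^K\sum_{t=3K}^T\delta(n_k(t))\;\ge\;1-KT\Big(1+\frac{\beta^2}{m}\Big)^{-m/2}.
\end{equation}
The second inequality assumes $\beta\ge1$. For $\beta<1$ the last expression is negative, since $m=3$, and bounds $P(\mathcal E)$ trivially.
\end{theorem}
\begin{proof}
Assume $\mathcal E$ and \eqref{eq:beta}, and suppose that $R_T>\epsilon$. The best arm then differs from $J(t^*)$, so $\epsilon<R_T\le B(t^*)\le B(t)$ for all $t$.

Let $\mathcal A$ be the set of arms pulled after the initialization, which is not empty. For $k\in\mathcal A$, let $t_k$ be the last time at which $k$ is selected. Then $n_k(t_k)=n_k(T)-1$, and Lemma~\ref{lem:window} gives
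\[
\frac{2\beta s_k(t_k)}{\sqrt{n_k(T)-3}}>H_{k,\epsilon}.
\]
Together with \eqref{eq:var} and \eqref{eq:beta}, this yields the contradiction
\[
T-3K=\sum_{k\in\mathcal A}\big(n_k(T)-3\big)
<4\beta^2\sum_{k\in\mathcal A}\frac{s_k^2(t_k)}{H_{k,\epsilon}^2}
\le4\beta^2\sigma_G^2H_\epsilon\le T-3K .
\]

The first inequality in \eqref{eq:bound} follows from Lemma~\ref{lem:tail} by taking expectations and a union bound. For the second, let $n\ge m$ and $\beta\ge1$. Then
\[
\delta(n)\stackrel{\text{(a)}}{\le}
\sqrt{\frac2\pi\Big(\frac1{\beta^2}+\frac1n\Big)}\,\Big(1+\frac{\beta^2}n\Big)^{-n/2}
\stackrel{\text{(b)}}{\le}\Big(1+\frac{\beta^2}m\Big)^{-m/2}.
\]
In (a) we replace $\beta^2/(n-2)$ by $\beta^2/n$ and use $C(n)\le1/\sqrt{2\pi}$, which follows from the log-convexity inequality $\Gamma(x+\frac12)^2\le\Gamma(x)\Gamma(x+1)$. In (b) we use that $\frac2\pi\cdot\frac43<1$ and that $(1+\beta^2/n)^n$ increases with $n$.
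\end{proof}

The first assertion of the theorem involves no probability. It therefore holds however $\beta$ was obtained, including from the true means.

The proof also allows a coefficient $\beta(t)$ that is recomputed from the observations at each step. One evaluates $\delta$ at $\beta(t)$ in the first inequality of \eqref{eq:bound}, and replaces \eqref{eq:var} and \eqref{eq:beta} by
\[
\sum_{k=1}^K H_{k,\epsilon}^{-2}\max_t\,4\beta(t)^2s_k^2(t)\le T-3K .
\]
For instance, $\beta(t)^2=(T-3K)\epsilon^2/(4K\max_ks_k^2(t))$ satisfies this condition on every run.

\section{Conclusion}
We proved the simple regret bound of Libin et al.\ from the definitions, with the original constants. The simplification comes from placing the relevant means in one interval, so that it no longer matters which candidate is pulled or which arm is optimal. Lemma~\ref{lem:window} uses nothing about how the intervals are built. It can therefore replace the corresponding case analysis in \cite{hoffman}, and in \cite{gabillon} when a single best arm is sought.

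\bigskip
\begin{center}\textbf{\large Supplementary Information}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Introduction}
This supplement justifies the conventions of Section~\ref{sec:conv} and is not needed for the proof of Theorem~\ref{thm:main}. Section~\ref{sec:counts} removes the expectation from the bound. Section~\ref{sec:nec} gives a counterexample for each of the other two conventions.

\section{The bound for every sequence of pull counts}
\label{sec:counts}

\begin{proposition}
For all integers $N_k(t)\ge3$ with $\sum_kN_k(t)=t$,
\[
P(\mathcal E)\ge1-\sum_{k=1}^K\sum_{t=3K}^T\delta(N_k(t)).
\]
\end{proposition}
\begin{proof}
Put $c=\beta^2-1$ and $\phi(u)=u\log(1+c/u)$. For real $x\ge3$, let $d(x)=e^{-\phi(x-1)/2}/(2\beta)$. We have $\phi''(u)=-c^2/(u(u+c)^2)\le0$, and $\phi'(u)\to0$ as $u\to\infty$. So $\phi$ is concave and non-decreasing, and $d$ is convex and non-increasing. Furthermore,
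\[
\frac{\delta(n)}{d(n)}=4\cdot\frac{\sqrt{n(n-2)}\,C(n)}{n-1}\cdot\Big(1-\frac1{n-1}\Big)^{(n-1)/2}.
\]
Log-convexity of $\Gamma$ gives $\sqrt{(n-1)/n}\le\sqrt{2\pi}\,C(n)\le1$, so the middle factor lies between $1/(2\sqrt\pi)$ and $1/\sqrt{2\pi}$. The last factor lies between $1/2$ and $e^{-1/2}$. The ratio thus lies between $1/\sqrt\pi$ and $4/\sqrt{2\pi e}$, and so $\delta(n)\le d(n)\le2\delta(n)$.

At each time $t>3K$, only the interval of the arm just pulled is new. Let $\nu_t\ge4$ be the count of that arm. Each value occurs at most $K$ times among the $\nu_t$, so the $i$-th smallest of them is at least $3+i/K$. By Lemma~\ref{lem:tail} and a union bound over the initial and the new intervals,
\[
1-P(\mathcal E)\le K\delta(3)+\mathbb E\sum_{t=3K+1}^Td(\nu_t)\le K\delta(3)+\sum_{t=3K+1}^Td(t/K).
\]
The first term equals $\sum_k\delta(N_k(3K))$. For the others, convexity and $K\ge2$ give
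\[
d(t/K)\le\frac1K\sum_kd(N_k(t))\le\sum_k\delta(N_k(t)).\qedhere
\]
\end{proof}

\section{Necessity of the conventions}
\label{sec:nec}

\subsection{Generalized variance}
Without \eqref{eq:var}, the bound fails when $\sigma_G^2$ is the true common variance. It also fails when $\sigma_G^2$ is the average initial sample variance, which is the estimate used in the experiments of \cite{libin}.

Let $K=3$, $\epsilon=\frac12$ and $(c_1,c_2,c_3)=(1,0,0)$, and write the rewards of arm $k$ as $c_k+\sigma z_{k,1},\,c_k+\sigma z_{k,2},\dots$. Compute $\beta$ by equality in \eqref{eq:beta}, with $\sigma_G=\sigma$ and any constant $h>0$ for $H_\epsilon$. Thus $\beta=\rho/\sigma$ with $\rho^2=(T-9)/(4h)$. Fix $T$ so that $\rho>4$. We treat two models at once:
\begin{itemize}
\item the parameters are fixed at $\mu_k=c_k$ and $\sigma_k=\sigma$, and $h$ is the true hardness;
\item the law is $P$, for fixed initial $z$-values with sample variances $\frac{3-\eta}2,\frac{3-\eta}2,\eta$, where $0<\eta<\rho^{-2}$. The average initial sample variance of the rewards is then $\sigma^2$.
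\end{itemize}
In both models, the joint law of the $z_{k,i}$ and the $(\mu_k-c_k)/\sigma$ does not depend on $\sigma$. The radius $r_k=\beta\hat\sigma_k$ of arm $k$ after $n$ pulls is a function of $z_{k,1},\dots,z_{k,n}$ alone. Consider the event that $r_1,r_2>4$ and $r_3<1$ for all $3\le n\le T$. It is a non-empty open condition on the random $z$-values, which have a positive density, so it has a probability $p>0$ that does not depend on $\sigma$. On this event, as $\sigma\to0$, at every time
\[
\min(B_1,B_2)\ge r_1+r_2-1-o(1)\ge\max(r_1,r_2)+3-o(1),
\qquad
B_3\le\max(r_1,r_2)+2+o(1).
\]
So arm 3 is recommended and $R_T\to1$. By Fatou's lemma, the probability that $R_T>\epsilon$ has lower limit at least $p$. However, $\beta\to\infty$, so the sum of the $\delta(n_k(t))$ tends to $0$.

\subsection{Fixed parameters}
If the parameters are fixed rather than drawn from the posterior, the bound fails even on runs that satisfy \eqref{eq:var} and \eqref{eq:beta}.

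Let $K=2$, $T=7$, $\epsilon=\frac12$, $(\mu_1,\mu_2)=(1,0)$, $\sigma_1=1$ and $\sigma_2=\sigma_G=\sigma\to0$. Take equality in \eqref{eq:beta}, so that $\beta$ is proportional to $1/\sigma$. Consider three independent events:
\begin{itemize}
\item the initial rewards of arm 1 have average below $-1$;
\item their sample variance is below $\sigma^2/2$;
\item the first four rewards of arm 2 exceed $-1$, and its sample variances after three and four pulls lie in $(\sigma^2/2,\sigma^2)$.
\end{itemize}
The second has probability $1-e^{-3\sigma^2/4}$, and the probabilities of the others stay bounded away from zero. When all three occur, arm 2 receives the last pull and \eqref{eq:var} holds. Also $B_1-B_2=2(\hat\mu_2-\hat\mu_1)>0$ at both times, so $R_T=1$. The failure probability is therefore at least of order $\beta^{-2}$, whereas the sum of the $\delta(n_k(t))$ is $O(\beta^{-3})$.

For fixed parameters and a non-random $\beta$, only Lemma~\ref{lem:tail} has to be replaced. The interval built from the first $n$ rewards of an arm misses its mean exactly when $Z^2>\beta^2X/(n-2)$, where $Z\sim\mathcal N(0,1)$ and $X\sim\chi^2_{n-1}$ are independent. Since $\Pr(Z^2>x)\le e^{-x/2}$ and $\mathbb Ee^{-\lambda X/2}=(1+\lambda)^{-(n-1)/2}$, the event $\mathcal E$ has probability at least
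\[
1-K\sum_{n=3}^T\Big(1+\frac{\beta^2}{n-2}\Big)^{-(n-1)/2}.
\]
For fixed $K$ and $T$, this failure bound has the order $\beta^{-2}$ of the example.

\end{document}
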